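# When Does Pairwise Multimodal Alignment Need Masks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. align many modalities from paired data by combining reconstruction with a contrastive loss, which a binary mask restricts to part of the latent code. We ask what these masks do to the optimization problem, and answer in the linear Gaussian case with $d$ latent factors. If all modalities observe all factors, code width $d+2$ is known to exclude spurious minima of the alignment loss on every modality graph. We show that this fails under partial sharing. Without masks, noiseless data can create traps surrounded by a loss barrier up to width $\Theta(d\sqrt{|\mathcal E|})$, where $\mathcal E$ is the set of observed pairs. For pure alignment of $M$ modalities, the threshold is asymptotically $d\sqrt M$. With masks that follow the sharing pattern, every second-order critical point is globally optimal at a width independent of the graph. We also characterize the families of modality types for which masks are unnecessary.

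## 1 Introduction

Paired data are easier to collect than data aligned across all modalities. Li et al. [1] therefore place modalities on a graph whose edges are the available paired datasets, and study when the shared latent variables are identifiable. Their algorithm first trains autoencoders with a contrastive loss on each edge. It then composes the encoder of one modality with the decoder of another.

Each edge carries a mask that selects the code coordinates to be compared. The reason given is representational: a modality should not be matched on factors that its partner lacks. In the linear model, however, the unmasked loss already has a global minimizer that aligns every factor correctly. This suggests a different question:

> *Can local search align modalities that share only some of their factors, and do the masks make a difference?*

The answer depends on how the shared factors overlap. For crossing patterns, no width that depends only on the number of factors makes unmasked training safe. Masks restore such a guarantee on every graph. We prove three results.

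- **Masks remove all spurious second-order critical points** (Theorem 1). The required block size is exact for pure alignment.
- **Without masks, the worst-case width has order $d\sqrt{|\mathcal E|}$** (Theorem 2). For pure alignment, we also obtain the asymptotic constant in terms of the number of modalities.
- **There is a dichotomy** (Theorem 3). For each family of modality types, the worst-case unmasked width is either bounded or grows like $\sqrt{|\mathcal E|}$. A combinatorial test decides which.

## 2 Related Work

**Multimodal Representation Learning.** Identifiability under partial sharing is studied in [1, 2, 4]. Masks appear as content selectors in [2] and as learned concept selectors in SmartCLIP [3]. Those guarantees concern exact fits or global optima. We use the large-batch contrastive limit of Wang and Isola [5]. For two modalities, linear contrastive learning is closely tied to the singular value decomposition [6].

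**Synchronization.** The closest result is due to McRae and Boumal [7], improving on [8]. They prove that noiseless synchronization of orthonormal $d$-frames in $\mathbb R^p$ has no spurious second-order critical point on any connected graph if $p\ge d+2$. Cycles show that this is best possible [9], and Ling [10] gives recent guarantees for noisy problems.

The theorem of [7] is the fully shared, pure alignment case of our Theorems 1 and 3(a). We borrow their idea of averaging the second derivative over Gaussian tangent directions. Here the direction is confined to one factor and one mask block, and the calculation includes the negative pairs. Synchronizing frames column by column also appears in [11], for different dynamics.

**Low-Rank Semidefinite Programming.** The Barvinok–Pataki bound, where $p(p+1)/2$ exceeds the number of constraints, gives guarantees for factorized semidefinite programs [12, 13]. It is essentially tight for general costs [14]. Our upper bound, Theorem 2(b), is the classical rank-reduction argument. The new part is that noiseless alignment problems asymptotically attain it. Our constructions draw on frozen graph colorings [16] and on Ledermann's count in factor analysis [17].

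## 3 Theory

### 3.1 Generative Model and Problem Setup

**Data Generating Process.** Let $c_1,\dots,c_d$ be independent standard Gaussian factors. Modality $m\in[M]$ has a nonempty *type* $S_m\subseteq[d]$, and

$$z^{(m)}=(c_a)_{a\in S_m},\qquad x^{(m)}=G_mz^{(m)}.$$

The matrix $G_m$ is orthogonal and unknown. Every injective linear mixing takes this form after whitening. Put $D=\max_m|S_m|$.

The *support* of factor $a$ is $T_a=\{m:a\in S_m\}$. Factors with equal supports form a *sharing class*. Modality-specific factors have singleton supports.

**Pairwise Observations and Modeling.** Pairs are observed on the edges of a graph $\mathcal G=([M],\mathcal E)$ without isolated vertices, with weights $w_{ij}>0$. An instance is *connected* if every $T_a$ induces a connected subgraph.

Modality $m$ has a linear encoder $\Phi_m$ into $\mathbb R^p$ and the decoder $\Phi_m^\top$. We impose exact reconstruction, so $Y_m=\Phi_mG_m$ has orthonormal columns $(y_{ma})_{a\in S_m}$. We optimize over these frames.

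A mask is a diagonal $0/1$ matrix $Q_{ij}$. An instance is *unmasked* if every $Q_{ij}=I$. Define

$$X_{ij}=Y_i^\top Q_{ij}Y_j,\qquad C_{ij}=\mathbb E[z^{(i)}z^{(j)\top}]=(\mathbf 1_{a=b})_{a\in S_i,\,b\in S_j}.$$

The similarity of two codes is their masked inner product, $z^{(i)\top}X_{ij}z^{(j)}$. At temperature $1/\beta$, the large-batch contrastive loss in either direction is

$$-\beta\,\mathbb E[z^{(i)\top}X_{ij}z^{(j)}]+\mathbb E\log\mathbb E_{z'}e^{\beta z^{(i)\top}X_{ij}z'}=-\beta\langle C_{ij},X_{ij}\rangle+\tfrac{\beta^2}{2}\|X_{ij}\|^2.$$

Here $z'$ is an independent negative sample, and unlabeled matrix norms are Frobenius norms. Dividing by $\beta$ and adding a constant gives

$$\ell_{ij}=(1-\beta)\sum_{a\in S_i\cap S_j}\bigl(1-[X_{ij}]_{aa}\bigr)+\tfrac\beta2\|X_{ij}-C_{ij}\|^2,\qquad \mathcal L=\sum_{\{i,j\}\in\mathcal E}w_{ij}\ell_{ij}.\tag{1}$$

Throughout, $0\le\beta<1$, so every term is nonnegative. The limit $\beta=0$ is *pure alignment*. At zero loss, adjacent modalities have equal columns for every shared factor. Without masks, $y_{ma}=e_a$ attains zero loss whenever $p\ge d$.

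**Benign Landscapes and Traps.** A point is *second-order critical* if $\dot{\mathcal L}=0$ and $\ddot{\mathcal L}\ge0$ along every smooth feasible curve through it. The landscape is *benign* if all such points have zero loss.

A *trap*, also called a spurious valley [15], is a connected component of a sublevel set that contains no global minimizer. No continuous path of nonincreasing loss can leave it.

**Example.** Take two factors, shape and texture. Point clouds observe shape, tactile sensors observe texture, and images observe both. For $\beta=0$, we will see that graphs built from these three types have unmasked traps at every width $p\ge2$. With masks, width eight is benign on all of them.

### 3.2 Alignment with Masks

> **Assumption 1 (Mask Conditions).** Each factor $a$ has a set of coordinates $I_a\subseteq[p]$ satisfying:
>
> **(A1) Consistency.** The mask of an edge keeps all of $I_a$ if both endpoints contain $a$. It removes all of $I_a$ if exactly one does.
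>
> **(A2) Slack.** $(1-\beta)|I_a|\ge D+2$.

**Remark 1.** Factors in one sharing class can use the same set $I_a$. The assumption constrains only the masks. The encoders are not told which input directions belong to which class.

> **Theorem 1 (Masks Make the Landscape Benign).** Under Assumption 1, the landscape is benign for every graph and all positive weights.
>
> For $\beta=0$ and every $D$, this can fail if a single factor has $|I_a|=D+1$, however large the other sets are.

**Proof Intuition.** Rotate the code of factor $a$ toward a common random direction in $I_a$, in all modalities that contain it. This has negative average curvature on each edge where $a$ is misaligned. The rotation also displaces other columns, which could raise the loss on edges leaving $T_a$. The masks on those edges remove this cost.

### 3.3 Alignment without Masks

> **Theorem 2 (Worst-Case Width).** Consider unmasked instances.
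>
> **(a)** Let $k\ge1$ and let $n\ge3$ be odd. There is a connected instance with $d=3k$ factors, three sharing classes, $n^2+2n$ modalities and $3(n^2-1)$ edges that has a trap at width $p=nk$. If $O(n^2k/(1-\beta))$ modalities are allowed, all weights can be equal.
>
> **(b)** A trap at width $p$ requires $p<(2D+1)\sqrt{|\mathcal E|}$. If $\beta=0$, it also requires $p<\sqrt{D(D+1)M}$.
>
> **(c)** Fix $\beta=0$ and $d\ge6$. As $M\to\infty$, there are connected instances with at most $M$ modalities and a trap at width
> $$p=\bigl(d-\lceil\sqrt{2d}\rceil-o(1)\bigr)\sqrt M.$$

Parts (a) and (b) match up to an absolute constant. By (b) and (c), the largest trapping width for pure alignment is asymptotic to $d\sqrt M$, when first $M$ and then $d$ tends to infinity.

**Proof Intuition.** A modality that observes two factors forces their codes to be orthogonal. A network of such constraints can lock different copies of the same factor into orthogonal subspaces. Edges that pull these copies together then face a barrier.

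### 3.4 Which Sharing Patterns Need Masks

Let $\mathcal F$ be a family of types. It *crosses* if, for some distinct factors $r,s$, three of its members meet $\{r,s\}$ in $\{r\}$, $\{s\}$ and $\{r,s\}$. Otherwise it is *hierarchical*. It is *nested* if it is totally ordered by inclusion.

> **Theorem 3 (Dichotomy).** Fix $\beta$ and $\mathcal F$, and consider unmasked instances with types in $\mathcal F$.
>
> **(a)** Suppose that $\beta=0$ and $\mathcal F$ is hierarchical, or that $\beta>0$ and $\mathcal F$ is nested. Then every instance is benign when $(1-\beta)p\ge D+2$.
>
> **(b)** In all other cases, for every $p\ge d$, some connected instance with $O(p^2)$ modalities and edges has a trap at width $p$.

**Proof Intuition.** In a hierarchy, factors can be aligned one at a time, starting with the most widely shared. A crossing supplies enough orthogonality constraints to build a trap. When $\beta>0$, negative pairs supply these constraints between any two incomparable types. Appendix A contains the full proofs.

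## 4 Approach

**Stage I: Choosing the Masks.** Give each sharing class its own block of $\lceil(D+2)/(1-\beta)\rceil$ coordinates. On each edge, keep the blocks of the classes present at both endpoints. Assumption 1 then holds, and the width does not depend on the graph.

For example, the instances of Theorem 2(a) with $d=3$ and $\beta=0$ have unmasked traps at arbitrarily large widths. With masks, all of them are benign at width fifteen.

**Stage II: Recomposition.** Under Assumption 1 with $\beta>0$, every second-order critical point has $X_{ij}=C_{ij}$ on every edge. The recomposition map of [1] is then

$$\Phi_i^\top Q_{ij}\Phi_jx^{(j)}=G_iC_{ij}z^{(j)}=\mathbb E[x^{(i)}\mid x^{(j)}].$$

Every local optimum of Stage I therefore gives the best mean-square predictor on every observed pair.

## 5 Conclusion

Partial sharing can make noiseless alignment require as much width as a general factorized semidefinite program. Masks that follow the sharing pattern remove this dependence on the graph. **Limitations.** The results concern population losses, independent Gaussian factors, linear encoders with exact reconstruction, inner-product similarity and $\beta<1$. The masks are given, and the lower bounds are worst-case. We do not determine the optimal total masked width, and we report no experiments.

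## References

1. Y. Li, Y. Deng, Y. Sun, G. Luo, K. Zhang, G. Chen. Multimodal LLMs under pairwise modalities. arXiv:2605.21059, 2026.
2. D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.
3. S. Xie et al. SmartCLIP: Modular vision-language alignment with identification guarantees. arXiv:2507.22264, 2025.
4. M. Benhamza, M. Clausel, M. Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135, 2026.
5. T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
6. R. Nakada et al. Understanding multimodal contrastive learning and incorporating unpaired data. AISTATS, 2023.
7. A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optim. 34, 2024.
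8. J. Markdahl, J. Thunberg, J. Gonçalves. High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally. Automatica 113, 2020.
9. J. Markdahl. Synchronization on Riemannian manifolds: Multiply connected implies multistable. IEEE Trans. Automat. Control 66, 2021.
10. S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292, 2026.
11. J. Thunberg, J. Markdahl, J. Gonçalves. Dynamic controllers for column synchronization of rotation matrices: A QR-factorization approach. Automatica 93, 2018.
12. S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. Math. Program. 103, 2005.
13. N. Boumal, V. Voroninski, A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Comm. Pure Appl. Math. 73, 2020.
14. I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. SIAM J. Optim. 30, 2020.
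15. L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR 20, 2019.
16. L. Cereceda, J. van den Heuvel, M. Johnson. Connectedness of the graph of vertex-colourings. Discrete Math. 308, 2008.
17. W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. Psychometrika 2, 1937.

## A Proof and Discussions

We write $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms. The maximum of $\langle W,H\rangle$ over orthonormal frames $W$ is $\|H\|_*$.

### A.1 Proof of Theorem 1

Fix a factor $a$ and an orthogonal projector $\Pi$ of rank $b$. Draw one vector $\gamma\sim N(0,\Pi)$. Move a frame $Y$ with column $y=Ye_a$ along

$$Y(t)=\exp\bigl(t\Omega+\tfrac{t^2}2\Xi\bigr)Y,\qquad \Omega=\gamma y^\top-y\gamma^\top,\qquad \Xi=\Pi yy^\top-yy^\top\Pi.\tag{2}$$

Both matrices are skew-symmetric, so the curve is feasible. Since $\mathbb E\Omega^2=\Pi yy^\top+yy^\top\Pi-\Pi-byy^\top$, at $t=0$ we have

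$$\dot Y=\gamma e_a^\top-y\gamma^\top Y,\qquad \mathbb E\ddot Y=(2\Pi y-by)e_a^\top-\Pi Y.\tag{3}$$

Frames without factor $a$ stay fixed.

**Lemma 1.** Consider an edge with frames $Y,Z$ having at most $D$ columns each. Let $X=Y^\top QZ$, and suppose $(1-\beta)b\ge D+2$.

(i) If both frames contain $a$ and $Q\Pi=\Pi$, then $\mathbb E\ddot\ell\le-(1-\beta)(1-X_{aa})^2$.

(ii) If only $Y$ contains $a$ and $Q\Pi=0$, then $\mathbb E\ddot\ell\le-2\beta|X^\top e_a|^2$.

*Proof.* Up to a constant, $\ell=\frac\beta2\|X\|^2-\langle C,X\rangle$. Hence

$$\mathbb E\ddot\ell=\beta\bigl(\mathbb E\|\dot X\|^2+\langle X,\mathbb E\ddot X\rangle\bigr)-\langle C,\mathbb E\ddot X\rangle.\tag{4}$$

(i) Put $z=Ze_a$ and

$$\delta=1-X_{aa},\quad A=Y^\top\Pi Z,\quad u=e_a-Xe_a,\quad v=e_a-X^\top e_a,\quad g=\Pi(y-z).$$

Then $u_a=v_a=\delta$ and $|g|^2\le|Q(y-z)|^2\le2\delta$. From (3),

$$\dot X=u\gamma^\top Z+Y^\top\gamma v^\top,$$

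$$\mathbb E[\dot Y^\top Q\dot Z]=be_ae_a^\top-e_az^\top\Pi Z-Y^\top\Pi ye_a^\top+(1-\delta)A.$$

Adding twice the last expression to $\mathbb E[\ddot Y^\top QZ+Y^\top Q\ddot Z]$ gives

$$\mathbb E\ddot X=b(e_av^\top+ue_a^\top)-2\delta A+2e_ag^\top Z-2Y^\top ge_a^\top.$$

Set $u'=\Pi Yu$ and $v'=\Pi Zv$. The three terms in (4) are

$$\begin{aligned}
\langle C,\mathbb E\ddot X\rangle&=2b\delta-2\delta\langle C,A\rangle-2|g|^2,\\
\langle X,\mathbb E\ddot X\rangle&=b(2\delta-|u|^2-|v|^2)-2\delta\langle X,A\rangle-2|g|^2+2g^\top(u'-v'),\\
\mathbb E\|\dot X\|^2&=|u|^2\|\Pi Z\|^2+|v|^2\|\Pi Y\|^2+2\langle u',v'\rangle.
\end{aligned}$$

Completing the square in $g$ gives

$$-2|g|^2+2g^\top(u'-v')+2\langle u',v'\rangle\le\tfrac12|u'+v'|^2\le|u|^2+|v|^2.$$

Also $\|\Pi Y\|^2,\|\Pi Z\|^2\le D\le b-1$. Thus the parenthesis in (4) is at most $2\delta(b-\langle X,A\rangle)$, and

$$\mathbb E\ddot\ell\le-2\delta\bigl[(1-\beta)b-2-\langle C-\beta X,A\rangle\bigr].\tag{5}$$

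The matrix $O=2A-X=Y^\top(2\Pi-Q)Z$ is a contraction, so $\|O\|^2\le D$. Using $\|C\|^2\le D$ and $\langle C,X\rangle\le D-\delta$, we get

$$\begin{aligned}
2\langle C-\beta X,A\rangle&\le\langle C-\beta X,X\rangle+\tfrac12\|C-\beta X\|^2+\tfrac12\|O\|^2\\
&\le D+(1-\beta)\langle C,X\rangle\le2D-(1-\beta)\delta.
\end{aligned}$$

Substituting into (5) proves (i).

(ii) Put $x=X^\top e_a$. Now (3) gives $\dot X=-Y^\top\gamma x^\top$ and $\mathbb E\ddot X=-be_ax^\top$. Row $a$ of $C$ is zero, so (4) equals $-\beta(b-\|\Pi Y\|^2)|x|^2\le-2\beta|x|^2$. ∎

**Benign landscape.** At a second-order critical point, apply (2) with $\Pi$ the projector onto the coordinates $I_a$. By Assumption 1, Lemma 1 covers every edge that meets $T_a$. Since $\mathbb E\ddot{\mathcal L}\ge0$, all the upper bounds in the lemma vanish.

Thus $X_{aa}=1$ for every shared factor on every edge, which proves the claim for $\beta=0$. This equality forces $y_{ia}=y_{ja}=Q_{ij}y_{ja}$, so row $a$ of $X$ equals row $a$ of $C$. If $\beta>0$, part (ii) shows that the remaining rows vanish. Hence $X=C$.

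**Sharpness.** Let $\beta=0$ and use unit weights. Take a six-cycle of modalities of type $[D]$, and attach a leaf of type $\{1\}$ to each. Cycle edges are unmasked. Leaf edges have mask $\Pi$, which keeps a block $I_1$ of size $D+1$. All other factors use the complementary block.

Choose an orthonormal basis of the range of $\Pi$ consisting of two vectors spanning a plane and $f_2,\dots,f_D$. Let the unit vectors $u_1,\dots,u_6$ form a regular hexagon in that plane. Assign $Y_i=[u_i,f_2,\dots,f_D]$, and assign $u_i$ to leaf $i$. The loss is positive.

The loss of a leaf edge with columns $y,z$ is

$$\tfrac12\bigl(|\Pi(y-z)|^2+|(I-\Pi)y|^2+|(I-\Pi)z|^2\bigr).$$

Moreover, $2u_i-u_{i-1}-u_{i+1}=u_i$. Along any feasible curve, it follows that $\dot{\mathcal L}=0$ and

$$\ddot{\mathcal L}\ge\sum_i\|\dot Y_i-\dot Y_{i+1}\|^2-\sum_i|\Pi\dot y_{i1}|^2.$$

Write $\Pi\dot y_{i1}=\phi_iu_i^\perp+\sum_{r\ge2}\psi_{ir}f_r$, where $u_i^\perp$ is $u_i$ rotated by a right angle in the plane. The planar part contributes $\frac12\sum_i(\phi_i-\phi_{i+1})^2\ge0$.

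The six-cycle has Laplacian spectral gap one. So the $f_r$ part contributes at least $-6\bar\psi_r^2$, where a bar denotes the mean over $i$. Orthogonality gives $\psi_{ir}=-\langle u_i,\dot y_{ir}\rangle$. Since $\sum_i u_i=0$, Cauchy–Schwarz yields

$$6\bar\psi_r^2\le\sum_i|\dot y_{ir}-\overline{\dot y_r}|^2\le\sum_i|\dot y_{ir}-\dot y_{i+1,r}|^2.$$

The right side is the contribution of column $r$. Hence $\ddot{\mathcal L}\ge0$. ∎

### A.2 A Lemma for Constructing Traps

Consider an unmasked instance with $p\ge d$ whose weights are not yet chosen. Select disjoint sets of edges, called *levels*. Let $F_\nu$ be the sum of the edge losses in level $\nu$, and put $F=(F_1,\dots,F_h)$.

**Lemma 2.** Let $K$ be a compact set of feasible points with no point of zero loss, and let $Y^0\in K$. Suppose that every $Y$ sufficiently close to $K$ with $F(Y)\le F(Y^0)$ in lexicographic order lies in $K$. Then some choice of positive weights has a trap.

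*Proof.* Choose $\varepsilon>0$ such that the hypothesis applies within distance $\varepsilon$ of $K$, and this closed neighborhood has no point of zero loss. Let $N$ be the compact set at distance exactly $\varepsilon$. The vector $f=F-F(Y^0)$ is lexicographically positive on $N$.

Some combination of the $f_\nu$ with positive coefficients is positive on $N$. Indeed, by induction there is such a combination $\tilde f$ of $f_2,\dots,f_h$ that is positive on $N\cap\{f_1=0\}$. On the compact set $N\cap\{\tilde f\le0\}$, the function $f_1$ is bounded away from zero. Since $f_1\ge0$ on $N$, adding a large multiple of $f_1$ suffices.

Use these coefficients as weights, and give all other edges sufficiently small weights. Then $\mathcal L>\mathcal L(Y^0)$ on $N$. The component of $\{\mathcal L\le\mathcal L(Y^0)\}$ containing $Y^0$ avoids $N$, so it is a trap. ∎

### A.3 Proof of Theorem 2

**Part (a).** Split the factors into groups $g=1,2,3$ of size $k$, and build the following graph.

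- For each $j\in\mathbb Z_n$ and each $g$, create a *hub* $(j,g)$ whose type is group $g$.
- For each $u,v\in\mathbb Z_n$ with $v\ne0$, create a *junction* of type $[d]$. Join it to the three hubs $(u+gv,g)$ with weight one.
- For $0\le j<n-1$, join $(j,g)$ to $(j+1,g)$ by a path of $L$ edges of weight $w$. Its interior vertices have the same type as its ends.

The instance is connected. Since $n$ is odd, any two hubs with $j\ne j'$ and $g\ne g'$ have exactly one common junction.

Choose $k$-frames $\Theta_0,\dots,\Theta_{n-1}$ with mutually orthogonal ranges. Give hub $(j,g)$ the frame $\Theta_j$, and give each junction the frames of its three hubs. On each path, use $\cos\theta\,\Theta_j+\sin\theta\,\Theta_{j+1}$ at equally spaced $\theta\in[0,\pi/2]$. Junction edges have zero loss at this point $Y^0$, so

$$\mathcal L(Y^0)\le3nLwk\bigl(1-\cos\tfrac{\pi}{2L}\bigr)\le4wp/L.$$

We now establish a barrier. At any feasible point, concatenate the hub frames of group $g$ into $H_g\in\mathbb R^{p\times p}$. Put

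$$P_{gg'}=H_g^\top H_{g'},\qquad \rho=\max_g\|P_{gg}-I\|_{\rm op},\qquad \eta=2\sqrt{\mathcal L/(1-\beta)}.$$

Suppose the common junction of $(j,g)$ and $(j',g')$ has blocks $J_g,J_{g'}$. Since $J_g^\top J_{g'}=0$,

$$\|Y_{j,g}^\top Y_{j',g'}\|\le\|Y_{j,g}-J_g\|+\|Y_{j',g'}-J_{g'}\|.$$

A junction edge has loss at least $\frac{1-\beta}2\|Y_{j,g}-J_g\|^2$. Squaring and summing shows that $\|P_{gg'}-\bar P_{gg'}\|\le\eta$ for $g\ne g'$. Here a bar denotes the block-diagonal part.

Suppose $\rho\le1/2$ and $\eta\le1/100$. The singular values of $P_{gg'}$ lie in $[1/2,3/2]$, and

$$\|\bar P_{gg'}\|_{\rm op}\le1,\qquad\|\bar P_{gg'}^{-1}\|_{\rm op}\le4,\qquad\|P_{gg'}^{-1}-\bar P_{gg'}^{-1}\|_{\rm op}\le8\eta.$$

We have the identity $P_{11}=P_{12}P_{32}^{-1}P_{31}$. Replacing the three matrices in turn by their block-diagonal parts changes the product by at most $(3+12+4)\eta$ in operator norm. So $P_{11}$ is within $19\eta$ of a block-diagonal matrix. Since $\bar P_{11}=I$, we get $\|P_{11}-I\|_{\rm op}\le38\eta$. By symmetry, $\rho\le38\eta<1/2$.

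Take $w/L\le10^{-6}(1-\beta)/p$. Then $Y^0$ lies in the sublevel set $\{\eta\le1/100\}$ and has $\rho=0$. This set avoids $\rho=1/2$, so $\rho<1/2$ on the component of $Y^0$. At zero loss, all hubs of a group coincide, which makes $H_g$ singular and $\rho\ge1$. The component is therefore a trap.

The choice $L=1$ gives the stated counts. The choice $w=1$ and $L=\lceil10^6p/(1-\beta)\rceil$ gives equal weights.

**Part (b).** Let $Y$ minimize $\mathcal L$ on a component of a sublevel set. Sublevel sets are semialgebraic and have finitely many components. Hence every such minimizer is a local minimizer of $\mathcal L$.

If $p\ge(2D+1)\sqrt{|\mathcal E|}$, there is a symmetric $H\ne0$ with $[Y_i,Y_j]^\top H[Y_i,Y_j]=0$ on every edge. Indeed, each edge imposes at most $D(2D+1)$ linear conditions. If $\beta=0$ and $p\ge\sqrt{D(D+1)M}$, choose instead a symmetric $H\ne0$ with $Y_m^\top HY_m=0$ for all $m$.

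In both cases, the frames $(I+tH)^{1/2}Y_m$ are feasible while $I+tH\succeq0$. Their loss is affine in $t$, hence constant by local minimality. Move $t$ until $I+tH$ becomes singular. This gives a minimizer on the same component whose columns are all orthogonal to some unit vector $\gamma$.

At this point, fix $a$ and replace every $y_{ma}$ by $\sqrt{1-t}\,y_{ma}+\sqrt t\,\gamma$. This multiplies each $1-X_{aa}$ by $1-t$, and the other entries in row or column $a$ by $\sqrt{1-t}$. By local minimality, all terms of (1) involving $a$ vanish. Since $a$ was arbitrary, the component contains a point of zero loss.

**Part (c).** Put $s=\lceil\sqrt{2d}\rceil$ and $q=d-s$, so $2\le q\le\binom s2$. Write $\operatorname{off}$ for the off-diagonal part of a matrix.

The functions $\zeta_t\zeta_{t'}$, for $t<t'$, are linearly independent on $\{\pm1\}^s$. We can therefore choose $q$ sign vectors whose matrices $\operatorname{off}(\zeta\zeta^\top)$ are independent. Scale them by $q^{-1/2}$ and use them as the rows of $\Sigma\in\mathbb R^{q\times s}$. Then

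$$\Lambda\mapsto\operatorname{off}(\Sigma^\top\Lambda\Sigma)\quad\text{is injective on diagonal matrices.}\tag{6}$$

Let $n\ge d$ be prime and put $p=nq$. Create hubs $(j,a)$ of type $\{a\}$, for $j\in\mathbb Z_n$ and $a\in[d]$.

- *Level 1.* For $u,v\in\mathbb Z_n$ with $v\ne0$, join a new modality of type $[d]$ to all hubs $(u+av,a)$. For each $j$, join a new modality of type $[q]$ to the hubs $(j,a)$ with $a\le q$.
- *Level 2.* For each $j$ and $a\le q<t$, join a new modality of type $\{a,t\}$ to $(j,a)$ and $(j,t)$.

Also join the hubs of each factor by a path. The instance is connected and has $n^2+O_d(n)$ modalities.

At $Y^0$, give hub $(j,a)$ the vector $e_j\otimes[I_q,\Sigma]e_a\in\mathbb R^n\otimes\mathbb R^q$. Choose every other frame to minimize its incident losses. Then $F_1(Y^0)=0$. Let $K$ consist of the points with the same hub Gram matrix as $Y^0$. It is compact and has no point of zero loss.

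Consider $Y$ near $K$ with $F(Y)\le F(Y^0)$ lexicographically, so that $F_1(Y)=0$. Then hub vectors with $j\ne j'$ and $a\ne a'$ are orthogonal. For fixed $j$, those with $a\le q$ are orthonormal.

Collect the hub vectors with $a\le q$ in a square matrix $U$, and the others in $V$, both in blocks indexed by $j$. We obtain

$$U^\top U=I+\Delta,\qquad U^\top V=\boldsymbol\Sigma=\operatorname{blockdiag}(\Sigma_j).$$

Here $\Delta$ is small, $\Delta_{jj}=0$, every $\Delta_{jj'}$ is diagonal, and $\Sigma_j$ is close to $\Sigma$. For $j\ne j'$, the $(j,j')$ block of

$$V^\top V=\boldsymbol\Sigma^\top(I+\Delta)^{-1}\boldsymbol\Sigma$$

is also diagonal. Hence $\operatorname{off}(\Sigma_j^\top\Delta_{jj'}\Sigma_{j'})=O(\|\Delta\|^2)$. By (6) and continuity, $\|\Delta\|=O(\|\Delta\|^2)$. Thus $\Delta=0$ when $Y$ is close enough to $K$.

Now $U$ is orthogonal, so each $\Sigma_j$ has unit columns. If two hub vectors have squared inner product $x$, the nuclear norm formula shows that their level 2 modality has minimum incident loss

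$$\psi(x)=2-\sqrt{2+2\sqrt{1-x}}.$$

This function is strictly convex on $[0,1]$. By Jensen's inequality in each column, $F_2(Y)\le F_2(Y^0)$ forces all squared entries of $\Sigma_j$ to equal $1/q$. Proximity then gives $\Sigma_j=\Sigma$, so $Y\in K$.

Lemma 2 provides a trap. By the prime number theorem, we can take $n=(1-o(1))\sqrt M$. ∎

### A.4 Proof of Theorem 3

**Part (a).** In either case, any two supports $T_a$ are nested or disjoint. Order the factors by nonincreasing support size. At a second-order critical point, we show by induction that each factor has equal columns across every edge that shares it.

Fix $a$ and a connected component $\Gamma$ of the graph induced by $T_a$. An earlier factor occurring in $\Gamma$ has support containing $T_a$. By induction, its column is constant on $\Gamma$. Suppose there are $h$ such factors, and let $\Pi$ project onto the orthogonal complement of their columns. Apply (2) on $\Gamma$ only. The earlier columns stay fixed.

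On an edge inside $\Gamma$, deleting these columns does not change the loss. Lemma 1(i) applies to the remaining frames, because $(1-\beta)(p-h)\ge D-h+2$.

On an edge from $i\in\Gamma$ to $j\notin\Gamma$, we have $a\notin S_j$. Every shared factor therefore has support strictly containing $T_a$, and is earlier. If $\beta=0$, the edge loss stays zero. If the types are nested, then $S_j\subset S_i$, so $Y_j$ consists of fixed columns of $Y_i$. Again the edge loss stays zero.

The inequality $\mathbb E\ddot{\mathcal L}\ge0$ now forces $y_{ia}=y_{ja}$ inside $\Gamma$, completing the induction. In both cases, agreement of all shared columns gives zero loss.

**Part (b).** If $\beta>0$, choose incomparable types $S,S'$ and put $B=S$, $B'=S'$. If $\beta=0$, choose crossing types $S,S',S''$, where $S''$ contains both witnessing factors. Put $B=S\cap S''$ and $B'=S'\cap S''$.

In both cases there are factors $r\in B\setminus B'$ and $s\in B'\setminus B$. Let

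$$k=|B|,\qquad l=|B'\setminus B|,\qquad n=p-k-l+2\ge2.$$

*Construction.* For $j\in[n]$, create hubs $(j,+),(j,-)$ of type $S$ and a hub $(j,0)$ of type $S'$. Let $U_j^\pm$ be the $B$-columns of $(j,\pm)$. Let $V_j$ be the $(B'\setminus B)$-columns of $(j,0)$.

- *Level 1.* For $j\ne j'$, join $(j,\pm)$ to $(j',0)$. Use a direct edge if $\beta>0$, and a path through a new modality of type $S''$ if $\beta=0$. If $\beta=0$, also attach a new modality of type $S''$ to each $(j,\pm)$, called its copy.
- *Level 2.* For $j<j'$ and all four pairs of signs, join $(j,\pm)$ to $(j',\pm)$. If $\beta=0$, use the copy of the first hub instead.
- *Level 3, only if $\beta=0$.* For $j<j'$ and each sign, join a new modality of type $S''$ to $(j,\pm)$ and $(j',+)$.

Add any missing edges of a path through the modalities of each type, and of a clique on one representative per type. The instance is connected and has $O(p^2)$ modalities and edges.

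If $F_1=0$, then $(U_j^\pm)^\top V_{j'}=0$ for $j\ne j'$. In that case each level 2 loss is the loss (1) between the corresponding frames $U_j^\pm$ and $U_{j'}^\pm$.

*Base point.* Take an orthonormal basis consisting of $e_1,\dots,e_n$ and vectors $f_a$ for $a\in(B\cup B')\setminus\{r,s\}$. Give $U_j^\pm$ the column $\pm e_j$ at $r$, and the columns $f_a$ elsewhere. Give hub $(j,0)$ the column $e_j$ at $s$, and the columns $f_a$ on $B'\setminus\{s\}$. Complete all frames so that $F_1=0$, choosing the level 3 frames optimally. Call this point $Y^0$.

Let $K$ consist of the points that admit an orthogonal decomposition $\mathbb R^p=P\oplus P'\oplus\bigoplus_j\mathbb Ru_j$, with unit vectors $u_j$, such that

$$\operatorname{range}U_j^\pm=P\oplus\mathbb Ru_j,\qquad \det\bigl((U_j^+)^\top U_j^-\bigr)=-1,\qquad \operatorname{range}V_j=P'\oplus\mathbb Ru_j.$$

This set is compact and contains $Y^0$. Zero loss would force $U_j^+=U_j^-$, which is impossible in $K$. We now verify the hypothesis of Lemma 2 for $Y$ near $K$ with $F(Y)\le F(Y^0)$.

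*Level 1.* We have $F_1(Y)=0$. Near $K$, the frames $V_{j'}$ with $j'\ne j$ span at least $(l-1)+(n-1)=p-k$ dimensions. Both $U_j^+$ and $U_j^-$ therefore span their orthogonal complement. Thus $U_j^-=U_j^+R_j$ with $R_j$ orthogonal, and $\det R_j=-1$ by proximity.

In particular, $R_j$ has eigenvalue $-1$. So $N_j=(I+R_j)/2$ is a contraction of rank at most $k-1$.

*Level 2.* For $j<j'$, put

$$W_j=U_j^+N_j,\qquad X=(U_j^+)^\top U_{j'}^+,\qquad H=N_jN_{j'}^\top.$$

Then $\langle X,H\rangle=\langle W_j,W_{j'}\rangle$. Up to a constant, the average of the four edge losses is

$$\tfrac\beta2\|X\|^2-\langle X,H\rangle=\tfrac\beta2\|X-H\|^2-\tfrac\beta2\|H\|^2-(1-\beta)\langle W_j,W_{j'}\rangle.$$

Since $\|H\|^2,\|W_j\|^2\le k-1$, this is at least $-(1-\beta/2)(k-1)$. Equality holds at $Y^0$, so it must hold at $Y$ for every pair.

Consequently, all $W_j$ equal one matrix $W$, with $\|W\|^2=k-1$. This norm forces the other $k-1$ eigenvalues of $R_j$ to equal one. Hence $N_j=I-\xi\xi^\top$, where the unit vector $\xi$ spans $\ker W$. With $u_j=U_j^+\xi$, we get

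$$U_j^\pm=W\pm u_j\xi^\top,\qquad W^\top u_j=0,\qquad X-H=\langle u_j,u_{j'}\rangle\xi\xi^\top.$$

If $\beta>0$, equality also requires $X=H$, so the $u_j$ are orthogonal.

*Level 3.* If $\beta=0$, a level 3 modality has minimum incident loss

$$2k-\|U_j^\pm+U_{j'}^+\|_*=2-|u_{j'}\pm u_j|.$$

The sum over both signs is at least $4-2\sqrt2$, with equality exactly when $u_j\perp u_{j'}$. Since $Y^0$ attains this bound, the $u_j$ are again orthogonal.

Finally, put $P=\operatorname{range}W$. Each $V_j$ is orthogonal to $P$ and to all $u_{j'}$ with $j'\ne j$. The remaining space has dimension $l$, so $V_j$ spans it. Thus $Y\in K$, and Lemma 2 gives a trap. ∎

### A.5 Discussions

**Q1: Are the traps harmless changes of coordinates?**

No. In Theorem 2(a) with $L=1$, adjacent hubs of a group observe identical factors, so their ideal transfer matrix is $X=I$. Throughout the trap, $\|X\|_{\rm op}\le\rho<1/2$.

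**Q2: Do traps require many modalities?**

For $\beta>0$, few are needed. In the proof of Theorem 2(a), delete the junctions and join hubs directly whenever $j\ne j'$ and $g\ne g'$. Each new edge has loss $\frac\beta2\|Y_{j,g}^\top Y_{j',g'}\|^2$. The same proof works for every $n\ge3$, with $\eta=\sqrt{2\mathcal L/\beta}$, $L=1$ and $w=10^{-6}\beta/p$. Thus $M=3n$ modalities can have a trap at width $dM/9$. Twelve modalities suffice at width $4d/3$, for every $d$ divisible by three.
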